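\documentclass[preprint,11pt]{elsarticle}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\ran}{\operatorname{range}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\be}{\bm{e}}

\begin{document}

\begin{frontmatter}

\title{On the role of mirror symmetry in the local Fourier analysis
of two-grid methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rodrigo, Gaspar and Zikatanov showed that local Fourier analysis (LFA) is
rigorous for the Dirichlet reaction-diffusion problem on a cube when all
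multigrid components are compatible with odd reflection. We prove a converse
for Galerkin two-grid methods with a nondegenerate second order interpolation
and with symmetric compatible smoothers built from neighbour averages and
colour masks. A boundary closure of bounded width that makes LFA
asymptotically exact for all these smoothers exists if and only if the coarse
space is mirror symmetric. Otherwise, for suitable smoothers, the ratio of the
true to the predicted factor is arbitrarily large with one smoothing step and
exceeds $2-\eps$ with two. The constant $2$ is optimal when the coarse space
has exactly two mirror images. For linear finite elements on the square we
construct a convergent compatible smoother whose predicted factor is at most
$\eps$, while the true factor is at least $1-\eps$ on all sufficiently fine
grids.
\end{abstract}

\begin{keyword}
Local Fourier analysis \sep multigrid \sep LFA-compatibility \sep linear
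finite elements
\end{keyword}

\end{frontmatter}

\section{Introduction}

Local Fourier analysis (LFA) goes back to Brandt~\cite{Bra77}. It predicts the
convergence factor of a multigrid method by replacing the domain with an
infinite grid. Classical Dirichlet model problems can be treated rigorously
with sine modes~\cite{ST}. Rodrigo, Gaspar and Zikatanov~\cite{RGZ} gave a
general sufficient condition: if the matrices, the smoother and the transfer
operators are \emph{LFA-compatible}, that is, commute with odd extension, then
the Dirichlet iteration is a restriction of a periodic one. Without such
symmetry, the predicted factors are known to be attained when the cycle is
supplemented by suitable processing near the boundary
(see~\cite{Bra94,Stevenson}). Discrepancies for unmodified cycles have been
observed numerically, for instance for the Stokes equations~\cite{HM}.

Here we ask whether the hypothesis of~\cite{RGZ} on the transfer operators can
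be dropped. It excludes linear finite elements, because a reflection changes
the direction of the diagonals of the mesh, and yet LFA is a standard design
tool on simplicial grids~\cite{GGL,GGGR}. The answer is negative. We keep the
equation and the domain of~\cite{RGZ}, use only symmetric, convergent,
LFA-compatible smoothers, and take the Galerkin coarse-grid correction for any
nondegenerate second order interpolation stencil. The coarse space may be
modified arbitrarily in a boundary strip whose width is fixed before the
smoother is chosen. Whenever the coarse space is not mirror symmetric, some
smoothers make LFA too optimistic by an arbitrarily large ratio with one
smoothing step, and by the ratio $2-\eps$ with two
(Theorem~\ref{t:converse}). A matching upper bound holds when the coarse space
has two mirror images (Theorem~\ref{t:upper}). For linear finite elements in
dimension $d\ge2$, LFA can predict $\eps$ when the true factor is $1-\eps$
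(Theorem~\ref{t:p1}). On the square it fails even for polynomial smoothers
(Theorem~\ref{t:poly}). We are not aware of an earlier converse of this kind,
or of a counterexample for this model problem.

The idea is as follows. After odd extension, an error sees the coarse space on
one side of the boundary and its mirror image on the other. LFA examines the
two sides separately, but a smoother whose symbol varies rapidly couples them.
The analytic fact behind this is classical. It underlies the theory of Hankel
operators with discontinuous symbols~\cite{Power} and Krein's example on the
spectral projections of the Dirichlet and Neumann Laplacians (see~\cite{KM}).
We prove the form that we need in Lemma~\ref{l:profile}.

\section{Preliminaries}

\subsection{The Dirichlet problem and its odd extension}

Fix $c\ge0$ and consider $-\Delta u+cu=f$ in $(0,1)^d$, with $u=0$ on the
boundary. Let $h=1/n$ with $n$ even. We label the nodes by integers, and write
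$V_h$ for the complex-valued functions on $\Omega_h=\{1,\dots,n-1\}^d$. For
functions on $\Z^d$, let $C_jv(x)$ be the mean of $v$ over the two neighbours
of $x$ in direction $j$, and let $J_jv(x)=(-1)^{x_j}v(x)$. The central
difference operator, multiplied by $h^2$, is
\[
A_h=L+ch^2I,\qquad L=2\sum_{j=1}^d(I-C_j).
\]
Its energy product and norm are denoted by $(\cdot,\cdot)_A$ and
$\|\cdot\|_A$. For $2n$-periodic functions all sums are taken over one period.

The group $\Gamma=\{\pm1\}^d$ acts by $\sigma x=(\sigma_jx_j)_j$, and we put
$\sgn\sigma=\prod_j\sigma_j$. A bar denotes the first reflection:
$\bar x=(-x_1,x_2,\dots,x_d)$. For $v\in V_h$, let $Ev$ be the $2n$-periodic
extension that is odd in each variable. Then $\|Ev\|_A^2=2^d\|v\|_A^2$.

Let $\cA$ be the real algebra generated by the $C_j$ and $J_j$. It contains
the masks of the red-black and $2^d$-colour orderings, and the subalgebras
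\[
\cA_{\rm poly}=\R[L]\ \subset\ \cA_{\rm st}=\R[C_1,\dots,C_d]\ \subset\ \cA
\]
of polynomials in $L$ and of constant even stencils. The generators preserve
$\ran E$. Hence each $B\in\cA$ induces an operator on $V_h$, again denoted by
$B$, such that $BE=EB$. This identity is LFA-compatibility in the sense
of~\cite{RGZ}. On $V_h$ the generators act in the usual way, with zero
boundary values.

\subsection{Symbols and smoothers}

For a finitely supported or periodic function $r$, put
$\hat r(\theta)=\sum_xr(x)e^{-i\theta\cdot x}$ and collect the harmonics in
the vector
\[
[r](\theta)=\big(\hat r(\theta+\pi\alpha)\big)_{\alpha\in\{0,1\}^d}.
\]
The coordinate vectors are denoted by $\be_\alpha$. Note that
$[r\circ\sigma](\theta)=[r](\sigma\theta)$. We use the frequency sets
\[
T=[-\tfrac\pi2,\tfrac\pi2]^d,\qquad \Theta=(0,\tfrac\pi2)^d,\qquad
T_h=\tfrac{\pi}{n}\Z^d\cap(-\tfrac\pi2,\tfrac\pi2]^d .
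\]
The symbol $\hat B$ of $B\in\cA$ is defined by $[Br]=\hat B[r]$. Thus
$\hat C_j=\operatorname{diag}((-1)^{\alpha_j}\cos\theta_j)$, and $\hat J_j$ is
the permutation matrix that flips $\alpha_j$. All symbols are real and even in
each $\theta_j$. The symbol of $L$ is
$\Lambda=\operatorname{diag}(\lambda(\theta+\pi\alpha))$, where
$\lambda(\theta)=2\sum_j(1-\cos\theta_j)$, and that of $A_h$ is
$\Lambda_h=\Lambda+ch^2I$. On $T$ we have $\lambda(\theta)\asymp|\theta|^2$
and $\lambda(\theta+\pi\alpha)\ge2$ for $\alpha\ne0$.

\begin{definition}
A \emph{smoother} is a symmetric operator $B\in\cA$, independent of $h$, such
that $\hat B>0$ and $\Lambda^{1/2}\hat B\Lambda^{1/2}<2I$ on $T$. Its error
operator is $S_h=I-BA_h$.
\end{definition}

So every smoother is local and LFA-compatible, and $\|S_h\|_A<1$ on $V_h$ for
small $h$.

\subsection{Interpolation and coarse spaces}

An \emph{interpolant} is a function $Pu(x)=\sum_{k\in\Z^d}u_k\,p(x-2k)$, where
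$p$ is a fixed real finite stencil. We assume throughout that $p$ is
nondegenerate and of second order:
\begin{equation}\label{e:p}
[p](\theta)\ne0\ \text{ for all }\theta,\qquad
\hat p(\theta+\pi\alpha)=O(|\theta|^2)\ \text{ as }\theta\to0,
\text{ for }\alpha\ne0 .
\end{equation}
In particular $\hat p(0)\neq0$. Let $W_h$ be the space of interpolants with
$n$-periodic coefficients. It consists of the $2n$-periodic $v$ for which
$[v](\theta)$ is a multiple of $[p](\theta)$ at every grid frequency, and it
contains the constants.

\begin{definition}
Let $\Gamma_P$ be the subgroup of those $\sigma\in\Gamma$ for which
$[p](\sigma\theta)$ is parallel to $[p](\theta)$ for all $\theta$. The
\emph{number of mirror images} of the coarse space is $\kappa=2^d/|\Gamma_P|$.
The coarse space is \emph{mirror symmetric} if $\kappa=1$.
\end{definition}

The space $W_h$ is invariant under $\Gamma_P$. Multilinear interpolation has
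$\kappa=1$. For the Dirichlet problem we allow a wide choice of boundary
closures. Let $\dist(x)=\min_j\min(x_j,n-x_j)$.

\begin{definition}
A \emph{coarse space of width $w\ge0$} is a subspace $V_h^c\subset V_h$ each
of whose elements agrees with some interpolant at all nodes with
$\dist(x)>w$.
\end{definition}

The largest such space contains every function supported in the strip
$\dist(x)\le w$. For it, the coarse-grid correction also solves the fine-grid
equations in the strip exactly.

\subsection{The two convergence factors}

Let $Q_h^D$ be the energy-orthogonal projection in $V_h$ with kernel $V_h^c$.
The Galerkin two-grid method with $\nu\in\{1,2\}$ smoothing steps has the
convergence factor
\begin{equation}\label{e:rhoD}
\rho^D_\nu(h)=\rho(Q_h^DS_h^\nu)
=\max_{0\ne v\in\ran Q_h^D}\frac{|(S_h^\nu v,v)_A|}{\|v\|_A^2}.
\end{equation}
For $\nu=2$ this is also the factor of the symmetric cycle $S_hQ_h^DS_h$, and
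it equals $\|Q_h^DS_h\|_A^2$. The best that closures of width $w$ can achieve
on fine grids is
\[
\rho^D_{\nu,w}=\liminf_{h\to0}\ \min_{V_h^c\text{ of width }w}\rho_\nu^D(h).
\]

For periodic $v$, let $Q_h^Pv$ be the element of $v+W_h$ with least energy and
zero mean. (For $c>0$ the second condition follows from the first.) This
projection commutes with $\Gamma_P$. In the \emph{energy variables}
$z=\Lambda_h^{1/2}[v]$, the energy is a constant multiple of
$\sum_{\theta\in T_h}|z(\theta)|^2$, and $S_h$ and $Q_h^P$ act through the
Hermitian matrices
\[
\hat S_h=I-\Lambda_h^{1/2}\hat B\Lambda_h^{1/2},\qquad
Q_h=I-\frac{q_hq_h^*}{|q_h|^2},\qquad q_h=\Lambda_h^{1/2}[p],
\]
with $Q_h(0)=I-\be_0\be_0^T$. We drop the index $h$ when $\Lambda_h$ is
replaced by $\Lambda$. Below, $K$ denotes constants that depend only on $p$,
$d$ and $c$. By~\eqref{e:p}, near $\theta=0$ the vector $q_h$ is a multiple of
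$\be_0+O(|\theta|)$, uniformly in $h$. Therefore
\begin{equation}\label{e:Q0}
\|Q_h(\theta)-(I-\be_0\be_0^T)\|\le K|\theta|\quad\text{on }T,
\end{equation}
and the same holds for $Q$. It follows that $Q$ is continuous and that
$Q_h\to Q$ uniformly on $T$. The factor predicted by LFA is
$\rho_\nu^F(h)=\max_T\|Q_h\hat S_h^\nu Q_h\|$, and as $h\to0$ it tends to
\[
\rho_\nu^F=\mu(\hat S^\nu),\qquad\text{where}\quad
\mu(G)=\sup_{\theta\in T}\|Q(\theta)G(\theta)Q(\theta)\| .
\]

\section{Lower bounds for the Dirichlet problem}

In this section the width $w$ is fixed. We reduce the construction of
smoothers with $\rho^D_{\nu,w}>\rho^F_\nu$ to a problem about two matrices of
order $2^d$.

\subsection{Test residuals}

A \emph{test residual} is a nonzero function $r$ with finite support in
$\{x:\min_jx_j>w\}$ such that $[p]^*[r]\equiv0$. By Parseval's identity it is
orthogonal to all interpolants. For a bounded measurable Hermitian matrix
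function $G$ on $\Theta$, put
\[
z_r(\theta)=\Lambda(\theta)^{-1/2}\sum_{\sigma\in\Gamma}
\sgn\sigma\,[r](\sigma\theta),\qquad
\mathcal R(G,r)=\frac{\int_\Theta z_r^*Gz_r}{\int_\Theta|z_r|^2},\qquad
\beta(G)=\sup_r|\mathcal R(G,r)| .
\]
The sum over $\sigma$ vanishes at $\theta=0$, so $z_r$ is bounded.

\begin{lem}\label{l:test}
Every smoother satisfies $\rho^D_{\nu,w}\ge\beta(\hat S^\nu)$.
\end{lem}

\begin{proof}
Let $r$ be a test residual. For small $h$ it is supported in $\Omega_h$, at
nodes with $\dist(x)>w$. It is then orthogonal to every coarse space of width
$w$, so $v=A_h^{-1}r\in\ran Q_h^D$. On one period,
$Er=\sum_\sigma\sgn\sigma\,(r\circ\sigma)$. Hence the energy variables $z_h$
of $Ev$ are given by the formula for $z_r$ with $\Lambda_h$ in place of
$\Lambda$, an entry $0/0$ being read as $0$. Thus
\[
\frac{(S_h^\nu v,v)_A}{\|v\|_A^2}
=\frac{\sum_{T_h}z_h^*\hat S_h^\nu z_h}{\sum_{T_h}|z_h|^2}.
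\]
The $z_h$ are uniformly bounded and tend to $z_r$ locally uniformly on
$T\setminus\{0\}$. So the normalized sums converge to integrals over $T$. The
integrands are even in each variable, and the quotient tends to
$\mathcal R(\hat S^\nu,r)$. Now use~\eqref{e:rhoD}.
\end{proof}

\subsection{Symbols with a jump}

The next lemma says that the splittings of $L^2(\R)$ by the sign of the
position and by the sign of the frequency meet at every angle. Here
$\hat f(\xi)=\int f(y)e^{-i\xi y}\,dy$.

\begin{lem}\label{l:profile}
Let $0<t<\pi/2$ and $\eps>0$. There are $f_+\in C_c^\infty(0,\infty)$,
$f_-\in C_c^\infty(-\infty,0)$ and unit vectors $g_\pm\in L^2(\R)$, supported
in $\pm\xi\ge0$, such that
\[
\|\hat f_+-(\cos t\,g_++\sin t\,g_-)\|_{L^2}<\eps,\qquad
\|\hat f_--(\sin t\,g_+-\cos t\,g_-)\|_{L^2}<\eps .
\]
\end{lem}

\begin{proof}
Define $\tau$ by $e^{\pi\tau}=\cot t$, and let $s=\frac12+\delta+i\tau$ with
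$\delta>0$. A constant multiple $f$ of
$y^{s-1}e^{-y}1_{y>0}\in L^2(\R)$ has the transform
\[
\hat f(\xi)=(1+i\xi)^{-s}=|1+i\xi|^{-s}e^{-is\arctan\xi}.
\]
Put $N_\delta^2=\int_0^\infty|1+i\xi|^{-1-2\delta}d\xi$ and
$g_\pm=N_\delta^{-1}e^{\mp i\pi/4}|1+i\xi|^{-s}1_{\pm\xi>0}$. As $\delta\to0$
we have $N_\delta\to\infty$, so the mass of $g_\pm$ leaves every bounded
interval. Since $\arctan\xi\to\pm\pi/2$ as $\xi\to\pm\infty$,
\[
N_\delta^{-1}\hat f=e^{\pi\tau/2}g_++e^{-\pi\tau/2}g_-+o(1)
\quad\text{in }L^2 .
\]
Thus $f_+=N_\delta^{-1}(2\cosh\pi\tau)^{-1/2}f$ satisfies the first inequality
for small $\delta$. As $g_+(-\xi)=-ig_-(\xi)$ and $g_-(-\xi)=ig_+(\xi)$, the
function $f_-(y)=-if_+(-y)$ satisfies the second. Finally, approximate $f_\pm$
in $L^2$ by test functions on the two half-lines.
\end{proof}

Let $\theta^0\in\Theta$ and let $G_+,G_-$ be real symmetric matrices. For
$0<t<\pi/2$, $z_+\in\ran Q(\theta^0)$ and $z_-\in\ran Q(\bar\theta^0)$, put
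\[
y_+=\cos t\,z_++\sin t\,z_-,\qquad y_-=\sin t\,z_+-\cos t\,z_- ,
\]
so that $|y_+|^2+|y_-|^2=|z_+|^2+|z_-|^2$. We define
\begin{equation}\label{e:mubeta}
\mu_0=\max_{\sigma\in\Gamma,\ \pm}
\|Q(\sigma\theta^0)G_\pm Q(\sigma\theta^0)\|,\qquad
\beta_0=\sup_{t,z_+,z_-}
\frac{|y_+^*G_+y_++y_-^*G_-y_-|}{|z_+|^2+|z_-|^2}.
\end{equation}
The first number is what LFA sees of a symbol that jumps from $G_-$ to $G_+$
at $\theta^0$. The Dirichlet problem sees at least the second.

\begin{lem}\label{l:jump}
Let $\phi$ be a real $C^1$ function with $\phi(\theta^0)=0$ and
$\partial_1\phi(\theta^0)\ne0$. If $G(\theta)\to G_\pm$ as
$\theta\to\theta^0$ with $\pm\phi(\theta)>0$, then $\beta(G)\ge\beta_0$.
\end{lem}

\begin{proof}
Replacing $(t,z_-)$ by $(\pi/2-t,-z_-)$ interchanges $y_+$ and $y_-$. So
$\beta_0$ is symmetric in $G_+$ and $G_-$, and we may assume
$\partial_1\phi(\theta^0)>0$. Fix $t$ and $z_\pm$.

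By trigonometric interpolation there is a finitely supported $\chi$ with
$[\chi]=|[p]|^{-2}\Lambda^{1/2}z_+$ at $\theta^0$. Define $\psi_+$ by
\[
\hat\psi_+=|[p]|^2\,\hat\chi-([p]^*[\chi])\,\hat p .
\]
The two scalar coefficients are trigonometric polynomials of period $\pi$ in
each variable. Hence $\psi_+$ is finitely supported and
$[p]^*[\psi_+]\equiv0$. Since $q(\theta^0)^*z_+=0$, we also have
$[\psi_+](\theta^0)=\Lambda(\theta^0)^{1/2}z_+$. In the same way we find
$\psi_-$ with $[p]^*[\psi_-]\equiv0$ and
$[\psi_-](\bar\theta^0)=\Lambda(\theta^0)^{1/2}z_-$.

Take $f_\pm$ from Lemma~\ref{l:profile} and a nonzero
$f_0\in C_c^\infty((0,\infty)^{d-1})$, with $f_0=1$ if $d=1$. Put
$F_\pm=f_\pm\otimes f_0$ and
$D=\operatorname{diag}(\ell,\ell^2,\dots,\ell^2)$, and define
\[
r(x)=\frac{2^d}{\det D}\sum_{k\in\Z^d}e^{2i\theta^0\cdot k}
\Big(F_+(2D^{-1}k)\,\psi_+(x-2k)-F_-(2D^{-1}k)\,\psi_-(x-2\bar k)\Big).
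\]
For large $\ell$ this function is supported in $\{\min_jx_j>w\}$, and
$[p]^*[r]\equiv0$. Poisson summation gives
\[
[r](\theta)=[\psi_+](\theta)\Phi_+(\theta)-[\psi_-](\theta)\Phi_-(\bar\theta),
\qquad
\Phi_\pm(\theta)=\sum_{m\in\Z^d}\hat F_\pm\big(D(\theta-\theta^0+\pi m)\big).
\]

Fix a ball $U$ around $\theta^0$ with closure in $\Theta$. For
$\theta\in\overline\Theta$, the points $\sigma\theta-\theta^0+\pi m$ are
bounded away from $0$ unless $\sigma$ is the identity, $m=0$ and
$\theta\in U$. The $\hat F_\pm$ are Schwartz functions. So, for every $N$, all
other terms of $\sum_\sigma\sgn\sigma\,[r](\sigma\theta)$ add up to
$O(\ell^{-N})$, and so do their first derivatives. As the sum vanishes at
$\theta=0$, we obtain $z_r=O(\ell^{-N})$ on $\Theta\setminus U$. On $U$, with
$\xi=D(\theta-\theta^0)$,
\[
z_r(\theta)=\Lambda(\theta)^{-1/2}
\big([\psi_+](\theta)\hat F_+(\xi)+[\psi_-](\bar\theta)\hat F_-(\xi)\big)
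+O(\ell^{-N}).
\]
For fixed $\xi$ with $\pm\xi_1>0$ we have $G(\theta^0+D^{-1}\xi)\to G_\pm$,
because $\ell\,\phi(\theta^0+D^{-1}\xi)\to\partial_1\phi(\theta^0)\xi_1$. We
change to the variable $\xi$ and use dominated convergence. The integral of
$|\hat f_0|^2$ cancels, and
\[
\lim_{\ell\to\infty}\mathcal R(G,r)
=\frac{\int_0^\infty u^*G_+u+\int_{-\infty}^0u^*G_-u}{\int_\R|u|^2},
\qquad u=z_+\hat f_++z_-\hat f_- .
\]
By Lemma~\ref{l:profile}, $u$ is as close as we wish to $y_+g_++y_-g_-$. For
the latter function the modulus of the right-hand side is the quotient
in~\eqref{e:mubeta}.
\end{proof}

\subsection{From symbols to smoothers}

Let $\cC$ be one of $\cA$, $\cA_{\rm st}$ and $\cA_{\rm poly}$. A
\emph{continuous $\cC$-symbol} is a uniform limit on $T$ of symbols of
symmetric elements of $\cC$. By the Weierstrass theorem, $g(\Lambda)$ is a
continuous $\cA_{\rm poly}$-symbol for every continuous real function $g$.

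Also, every continuous real symmetric matrix function with compact support in
$\Theta$, extended evenly to $T$, is a continuous $\cA$-symbol. If it is
diagonal, it is a continuous $\cA_{\rm st}$-symbol. Indeed, for
$\gamma\in\{0,1\}^d$, the symbol of
$J_1^{\gamma_1}\cdots J_d^{\gamma_d}f(C_1,\dots,C_d)$ has the entries
$f\big(((-1)^{\alpha_j}\cos\theta_j)_j\big)$ in the positions
$(\alpha+\gamma\bmod2,\alpha)$ and zeros elsewhere. The argument of $f$ maps
$\Theta\times\{0,1\}^d$ homeomorphically onto an open subset of $[-1,1]^d$. It
remains to apply the Weierstrass theorem for each $\gamma$ and to symmetrize.

\begin{lem}\label{l:real}
Let $G_k$ be continuous $\cC$-symbols with $\|G_k\|\le1$ and
$\mu(G_k)\le M$, and with $G_k\ge0$ if $\nu=2$. Suppose that $G_k\to G$ almost
everywhere. Then for every $\eps>0$ there is a smoother in $\cC$ with
$\rho_\nu^F<M+\eps$ and $\rho^D_{\nu,w}>\beta(G)-\eps$.
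\end{lem}

\begin{proof}
Choose a test residual $r$, then $k$, and then $\eta\in(0,1)$, so that
$F=(\eta G_k)^{1/\nu}$ satisfies $|\mathcal R(F^\nu,r)|>\beta(G)-\eps$. For
$\delta>0$ put
\[
H_\delta=(\Lambda+\delta I)^{-1/2}(I-F)(\Lambda+\delta I)^{-1/2},\qquad
D_\delta=\Lambda^{1/2}(\Lambda+\delta I)^{-1/2}.
\]
Uniform limits of symbols form a closed algebra, so $F$ and $H_\delta$ are
continuous $\cC$-symbols. Since $\max_T\|F\|<1$, we have $H_\delta>0$ and
$\Lambda^{1/2}H_\delta\Lambda^{1/2}<2I$ on $T$. Let
\[
F_\delta=I-\Lambda^{1/2}H_\delta\Lambda^{1/2}=I-D_\delta(I-F)D_\delta .
\]
As $\delta\to0$, $F_\delta\to F$ boundedly and pointwise on $\Theta$, so
$\mathcal R(F_\delta^\nu,r)\to\mathcal R(F^\nu,r)$. By~\eqref{e:Q0},
$(I-D_\delta)Q\to0$ uniformly on $T$. Hence
$F_\delta Q=D_\delta FQ+o(1)$ uniformly, which gives
\[
QF_\delta Q=QFQ+o(1),\qquad \|F_\delta Q\|^2\le\|FQ\|^2+o(1).
\]
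For small $\delta$ we therefore have $\mu(F_\delta^\nu)<M+\eps$ and
$|\mathcal R(F_\delta^\nu,r)|>\beta(G)-\eps$. All these strict inequalities
persist when $H_\delta$ is replaced by a sufficiently close symbol $\hat B$
with symmetric $B\in\cC$. Lemma~\ref{l:test} completes the proof.
\end{proof}

\begin{thm}\label{t:matrix}
Let $\theta^0\in\Theta$ and let $G_\pm$ be real symmetric matrices with
$\|G_\pm\|\le1$, positive semidefinite if $\nu=2$. For every $\eps>0$ there is
a smoother with
\[
\rho_\nu^F<\mu_0+\eps,\qquad \rho^D_{\nu,w}>\beta_0-\eps .
\]
If $G_\pm$ are diagonal, the smoother can be taken in $\cA_{\rm st}$.
\end{thm}

\begin{proof}
Let $G=G_\pm$ on the halves $\pm(\theta_1-\theta_1^0)>0$ of a small ball
around $\theta^0$, and $G=0$ elsewhere in $\Theta$. Extend $G$ evenly. As $Q$
is continuous, $\mu(G)\le\mu_0+\eps/2$ if the ball is small. Put
$G_k=\eta_kG$, where the continuous cutoffs $0\le\eta_k\le1$ have compact
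support in the open half-balls and tend to $1$ there. Now apply
Lemmata~\ref{l:jump} and~\ref{l:real}.
\end{proof}

Both $\mu_0$ and $\beta_0$ are homogeneous in $(G_+,G_-)$. So, without any
bound on $\|G_\pm\|$, an inequality $\beta_0>M\mu_0$ yields a smoother with
$\rho^D_{\nu,w}>M\rho_\nu^F$. The following choice of $G_\pm$ will be used
twice.

\begin{lem}\label{l:two}
Consider a sequence of points $\theta^0\in\Theta$ and real vectors $a,b$, and
write $Q_\sigma=Q(\sigma\theta^0)$. Suppose that, for a constant $M>0$ and all
$\sigma\in\Gamma$,
\[
Q_\sigma a=\iota_\sigma Q_\sigma b+o(1),\qquad |Q_\sigma b|^2=M+o(1),
\]
where the constants $\iota_\sigma$ have modulus one and take opposite values
at the identity and at the first reflection. Then
\begin{itemize}
\item[(a)] $G_\pm=\pm(aa^T-bb^T)$ gives $\mu_0=o(1)$ and
$\beta_0\ge2M+o(1)$;
\item[(b)] $G_+=aa^T$, $G_-=bb^T$ gives $\mu_0=M+o(1)$ and
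$\beta_0\ge2M+o(1)$.
\end{itemize}
\end{lem}

\begin{proof}
The claims on $\mu_0$ follow from
$Q_\sigma aa^TQ_\sigma=Q_\sigma bb^TQ_\sigma+o(1)$. For $\beta_0$, take
$t=\pi/4$, $z_+=Q(\theta^0)b$ and $z_-=-Q(\bar\theta^0)b$. Since
$b^TQ_\sigma b\to M$ and
$a^TQ_\sigma b=(Q_\sigma a)^*Q_\sigma b\to M/\iota_\sigma$, we obtain
\[
|a^Ty_+|^2\to2M^2,\qquad |b^Ty_-|^2\to2M^2,\qquad
a^Ty_-\to0,\qquad b^Ty_+\to0 .
\]
In both cases the numerator in~\eqref{e:mubeta} tends to $4M^2$ and the
denominator to $2M$.
\end{proof}

\section{Two-grid methods and mirror symmetry}

\subsection{A converse to the compatibility theorem}

We can now prove the main result. Part (i) is essentially the argument
of~\cite{RGZ}, and part (ii) is its converse.

\begin{thm}\label{t:converse}
Let $d\ge1$ and let $p$ satisfy~\eqref{e:p}.
\begin{itemize}
\item[(i)] If $\kappa=1$, there are coarse spaces of width $0$ such that
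$\rho_\nu^D(h)\to\rho_\nu^F$ for every smoother and $\nu=1,2$.
\item[(ii)] If $\kappa>1$, then for every $w\ge0$ and $\eps\in(0,1)$ each of
the following holds for some smoother:
\[
\text{(a) }\ \rho^D_{1,w}>\eps^{-1}\rho_1^F,\qquad\qquad
\text{(b) }\ \rho^D_{2,w}>(2-\eps)\rho_2^F .
\]
Moreover, for each $\nu\in\{1,2\}$ some constant-stencil smoother
$B\in\cA_{\rm st}$ has $\rho^D_{\nu,w}>\rho_\nu^F$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Let $V_h^c=\{v:Ev\in W_h\}$. The projection $Q_h^P$ commutes with all
reflections, so it preserves $\ran E$, and $Q_h^PE=EQ_h^D$.
Writing~\eqref{e:rhoD} in energy variables, we get
$\rho_\nu^D(h)\le\rho_\nu^F(h)$. For the opposite bound, apply
Lemma~\ref{l:jump} to the continuous function $G=\hat S^\nu$ with $z_-=0$.
This gives $\beta(\hat S^\nu)\ge\sup_\Theta\|Q\hat S^\nu Q\|$. The supremum
equals $\rho_\nu^F$, since $Q$ is now even in each variable. Lemma~\ref{l:test}
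then proves (i).

(ii) Near $0$, expand
\[
\frac{[p](\theta)}{\hat p(\theta)}=\be_0+\sum_k\zeta_k\theta^k ,
\]
where $k$ runs over multi-indices and $\zeta_k\perp\be_0$. Since $p$ is real,
replacing $\theta$ by $-\theta$ conjugates the left-hand side. So each
$i^{-|k|}\zeta_k$ is a real vector. Some $k$ with $\zeta_k\ne0$ has an odd
entry. Otherwise $[p](\sigma\theta)$ and $[p](\theta)$ would be parallel near
$0$, and hence everywhere by analyticity, for all $\sigma$.

Fix rationally independent $\gamma_1,\dots,\gamma_d>0$. Among the
multi-indices with $\zeta_k\ne0$ and an odd entry, exactly one minimizes
$\gamma\cdot k$. Call it $k$, and relabel the coordinates so that $k_1$ is
odd. Let $\theta^0=(s^{\gamma_1},\dots,s^{\gamma_d})$ with $s\downarrow0$. At
$\sigma\theta^0$, the terms of the series whose exponents are all even have a
real sum that does not depend on $\sigma$. The other terms add up to
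$s^{\gamma\cdot k}(\sigma^k\zeta_k+o(1))$. We multiply by
$\Lambda(\theta^0)^{1/2}$, whose diagonal entries with $\alpha\ne0$ are
bounded above and away from zero. It follows that the kernel of
$Q_\sigma=Q(\sigma\theta^0)$ contains a vector
\[
f+\sigma^ki^{|k|}g+o(|g|),
\]
where $f$ and $g$ are real and independent of $\sigma$, and $0\ne g\perp\be_0$.

Put $a=f/|g|$ and $b=g/|g|$. Then
$Q_\sigma a=-\sigma^ki^{|k|}Q_\sigma b+o(1)$, and $Q_\sigma b=b+o(1)$
by~\eqref{e:Q0}. As $k_1$ is odd, Lemma~\ref{l:two} applies with $M=1$. For
small $s$, its two parts and Theorem~\ref{t:matrix} give (a) and (b).

For the last claim, fix a small $s$. Then $Q(\theta^0)\ne Q(\bar\theta^0)$,
because these projections map $a$ to nearly opposite vectors of length close
to $1$. Their ranges are distinct hyperplanes and so span the whole space.
With $t=\pi/4$ we can therefore choose $z_\pm$ such that $y_+=\be_0$. Take the
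diagonal matrices $G_+=2\be_0\be_0^T$ and $G_-=I$. By~\eqref{e:Q0} we have
$\mu_0=1$, while $\beta_0\ge(2+|y_-|^2)/(1+|y_-|^2)>1$.
Theorem~\ref{t:matrix} completes the proof.
\end{proof}

\subsection{Optimality of the constant}

With two smoothing steps the loss is bounded independently of the smoother.

\begin{thm}\label{t:upper}
Let $p$ satisfy~\eqref{e:p}, let $w\ge1$, and let $V_h^c$ be the largest
coarse space of width $w$. Then, for every smoother and every $h$,
\[
\rho_2^D(h)\le\Big(\kappa+\frac Kw\Big)\rho_2^F(h).
\]
In particular, if $\kappa=2$, the constant $2$ in
Theorem~\ref{t:converse}(ii)(b) cannot be increased.
\end{thm}

\begin{proof}
Let $v\in V_h$ and $\tilde e=Q_h^PEv$. The energy variables $z$ of $\tilde e$
lie in $\ran Q_h$, so $|\be_0^Tz|\le K|\theta||z|$ by~\eqref{e:Q0}. Since
$\tilde e$ has zero mean, this gives
\begin{equation}\label{e:l2}
\|\tilde e\|_{\ell^2}\le K\|\tilde e\|_A .
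\end{equation}
Let $\mathcal E$ be the part of $\|\tilde e\|_A^2$ carried by the nodes of
$\Omega_h$ and by the edges with an endpoint in $\Omega_h$. The mirror images
of this set of nodes and edges are disjoint, and
$\tilde e\circ\sigma=\pm\tilde e$ for $\sigma\in\Gamma_P$. Hence
$\mathcal E\le\kappa2^{-d}\|\tilde e\|_A^2$.

On the closed cube put $\eta(x)=\min(1,\dist(x)/w)$. The function
$v-\eta\tilde e$ vanishes on the boundary and equals the interpolant
$Ev-\tilde e$ where $\dist(x)>w$. So it lies in $V_h^c$. By the product rule
for differences,
\[
\|Q_h^Dv\|_A\le\|\eta\tilde e\|_A
\le\mathcal E^{1/2}+\frac{\sqrt d}{w}\|\tilde e\|_{\ell^2}.
\]
Together with~\eqref{e:l2}, this yields
\begin{equation}\label{e:compare}
\|Q_h^Dv\|_A^2\le(\kappa+K/w)\,2^{-d}\|Q_h^PEv\|_A^2 .
\end{equation}
Now replace $v$ by $S_hv$, and use $ES_h=S_hE$ and
$\|Q_h^PS_hEv\|_A^2\le\rho_2^F(h)\,2^d\|v\|_A^2$.
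\end{proof}

\section{Examples and extensions}

\subsection{Linear finite elements}

Linear interpolation on the Kuhn triangulation has $p(0)=1$, $p(x)=\frac12$
for nonzero $x\in\pm\{0,1\}^d$, and $p=0$ elsewhere. For $d=2$ this is the
seven-point prolongation. We have
\begin{equation}\label{e:kuhn}
\hat p(\theta+\pi\alpha)
=\sum_{x\in\{0,1\}^d}(-1)^{\alpha\cdot x}\cos(\theta\cdot x).
\end{equation}
So $[p]$ is the Hadamard transform of the vector $(\cos(\theta\cdot x))_x$,
and~\eqref{e:p} holds. The \emph{standard coarse space} consists of the coarse
finite element functions that vanish on the boundary, and has width $0$. For
$c=0$ its Galerkin matrix is a multiple of the central difference matrix. All
hypotheses of \cite[Theorem~3.2]{RGZ} then hold, except those on the transfer
operators.

\begin{thm}\label{t:p1}
Consider linear interpolation with $d\ge2$. For every $w\ge0$ and $\eps>0$
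there is a smoother with
\[
\rho_1^F<\eps,\qquad\rho^D_{1,w}>1-\eps,
\]
and there is a smoother with
\[
\rho_2^F<\tfrac12+\eps,\qquad\rho^D_{2,w}>1-\eps .
\]
If $d=2$, then $\kappa=2$, and with the standard coarse space every smoother
satisfies $\rho_2^D(h)\le(4+Kh^2)\rho_2^F(h)$.
\end{thm}

\begin{proof}
Let $\theta^*=(\frac\pi2,\frac\pi2,0,\dots,0)$. Then
$\cos(\sigma\theta^*\cdot x)$ equals $1$, $0$ or $-\sigma_1\sigma_2$ according
as $x_1+x_2$ is $0$, $1$ or $2$. By~\eqref{e:kuhn}, $[p](\sigma\theta^*)$
depends only on $\sigma_1\sigma_2$, and its two values are real and
orthogonal. They are supported on the harmonics with
$\alpha_3=\dots=\alpha_d=0$, where $\lambda=4$. Hence there are real
orthonormal vectors $q_\pm$ such that $Q(\sigma\theta^*)=I-q_\pm q_\pm^T$ for
$\sigma_1\sigma_2=\pm1$. The orthonormal vectors $a=(q_++q_-)/\sqrt2$ and
$b=(q_+-q_-)/\sqrt2$ satisfy
\[
Q(\sigma\theta^*)a=-\sigma_1\sigma_2\,Q(\sigma\theta^*)b,\qquad
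|Q(\sigma\theta^*)b|^2=\tfrac12 .
\]
Let $\theta^0\to\theta^*$ in $\Theta$. Lemma~\ref{l:two} applies with
$M=\frac12$, and $\|G_\pm\|=1$ in both of its parts. Theorem~\ref{t:matrix}
gives the two smoothers.

Now let $d=2$. The stencil is even and $q_+$ is not parallel to $q_-$, so
$\kappa=2$. Let $v$ and $\tilde e$ be as in the proof of
Theorem~\ref{t:upper}, viewed as fine finite element functions, and let $\Pi$
be nodal interpolation on the coarse mesh. Then $\Pi v$ lies in the standard
coarse space, and $v-\Pi v=\tilde e-\Pi\tilde e$ on the square. On the four
subtriangles of a coarse triangle, $\partial_j\tilde e$ takes values
$u_1,u_2,u_3,u_3$, while $\partial_j\Pi\tilde e=u_0=(u_1+u_2)/2$. We have
\[
|u_1-u_0|^2+|u_2-u_0|^2+2|u_3-u_0|^2
\le|u_1|^2+|u_2|^2+2|u_0|^2+4|u_3|^2
\le2\big(|u_1|^2+|u_2|^2+2|u_3|^2\big),
\]
which is the known strengthened Cauchy--Schwarz estimate for this
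mesh~\cite{MM}. By central symmetry, the square carries at most half of the
Dirichlet integral of $\tilde e$. Bounding the reaction term by~\eqref{e:l2},
we get $\|v-\Pi v\|_A^2\le(1+Kh^2)\|\tilde e\|_A^2$. This
gives~\eqref{e:compare} with $4+Kh^2$ in place of $\kappa+K/w$, and the proof
ends as before.
\end{proof}

\subsection{Polynomial smoothers}

Polynomial smoothers are among the compatible ones listed in~\cite{RGZ}, and
they have been tuned by LFA in~\cite{BHRZ}. They already suffice for a
counterexample.

\begin{thm}\label{t:poly}
Consider linear interpolation with $d=2$. For every $w\ge0$ and
$\eps\in(0,1)$, each of the inequalities
\[
\rho^D_{1,w}>\Big(\frac{1+\sqrt5}{2}-\eps\Big)\rho_1^F,\qquad\qquad
\rho^D_{2,w}>\Big(\frac{3+\sqrt5}{4}-\eps\Big)\rho_2^F
\]
holds for some smoother in $\cA_{\rm poly}$.
\end{thm}

\begin{proof}
For $\theta\in T\setminus\{0\}$ let $a=\cos\frac{\theta_1+\theta_2}2$ and
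$b=\cos\frac{\theta_1-\theta_2}2$, which lie in $[0,1]$, and let $\tau=ab$.
Give the harmonics $(0,0)$ and $(1,1)$ the labels $0$ and $1$. The
corresponding diagonal entries of $I-\Lambda/4$ are $\tau$ and $-\tau$, and
the other two lie in $[-\frac12,\frac12]$. By~\eqref{e:kuhn}, the components
$0$ and $1$ of $q/4$ are
\[
a(a+b)\sqrt{1-ab},\qquad a(a-b)\sqrt{1+ab}.
\]
The other two are obtained by replacing the cosines $a,b$ by the corresponding
sines. The quantity
\[
Y=(a+b)^2(1-ab)+(a-b)^2(1+ab)=2a^2(1-b^2)+2b^2(1-a^2)
\]
is unchanged by this replacement, so $|q/4|^2=Y$. Moreover,
\[
2(a+b)^2(1-\tau)-(1+\tau)Y=4ab(1-a^2)(1-b^2)\ge0 .
\]
Since $a\ge\tau$, it follows that
\begin{equation}\label{e:Q00}
Q_{00}(\theta)\le\omega(\tau):=1-\tfrac12\tau^2(1+\tau)
=\tfrac12(1-\tau)(2+2\tau+\tau^2).
\end{equation}

Fix $\tau_0\in(\frac12,1)$ and let $M=1/\omega(\tau_0)$. Let $g=M$ on
$(\tau_0,1]$, $g=1$ on $(-\tau_0,-\frac12)$, and $g=0$ elsewhere. Then
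$G=g(I-\Lambda/4)$ equals $G_+=M\be_0\be_0^T$ for $\tau>\tau_0$, equals
$G_-=\be_1\be_1^T$ for $\frac12<\tau<\tau_0$, and vanishes otherwise. Choose
continuous $0\le g_k\le g$ that tend to $g$ pointwise, and put
$G_k=g_k(I-\Lambda/4)$. As $\omega$ is decreasing, \eqref{e:Q00} gives
$0\le QG_kQ\le Q$. Hence
\begin{equation}\label{e:muGk}
\mu(G_k)\le1,\qquad\mu(2G_k-I)\le1 .
\end{equation}

We apply Lemma~\ref{l:jump} with $\phi=\tau-\tau_0$ and $\theta^0=(s,s)$,
where $\cos s=\tau_0$. Then $(a,b)=(\tau_0,1)$ at $\theta^0$ and
$(a,b)=(1,\tau_0)$ at $\bar\theta^0$. The blocks of $Q^+=Q(\theta^0)$ and
$Q^-=Q(\bar\theta^0)$ on the harmonics $0$ and $1$ are, respectively,
\[
I-\frac{\tau_0^2}{2}
\begin{pmatrix}1+\tau_0&-\sin s\\-\sin s&1-\tau_0\end{pmatrix},
\qquad
I-\frac12\begin{pmatrix}1+\tau_0&\sin s\\\sin s&1-\tau_0\end{pmatrix}.
\]
The numerator in~\eqref{e:mubeta} is $M|\be_0^Ty_+|^2+|\be_1^Ty_-|^2$, a sum
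of squares of two linear functionals of $(z_+,z_-)$. For fixed $t$, the
maximum of the quotient is the largest eigenvalue of their Gram matrix
\[
\begin{pmatrix}
M(Q^+_{00}\cos^2t+Q^-_{00}\sin^2t)&\sqrt M\,(Q^+_{01}-Q^-_{01})\sin t\cos t\\
\sqrt M\,(Q^+_{01}-Q^-_{01})\sin t\cos t&Q^+_{11}\sin^2t+Q^-_{11}\cos^2t
\end{pmatrix}.
\]
As $\tau_0\to1$, this matrix tends to
\[
\begin{pmatrix}
1-\frac45\sin^2t&\frac2{\sqrt5}\sin t\cos t\\[2pt]
\frac2{\sqrt5}\sin t\cos t&1
\end{pmatrix}.
\]
For $\sin^2t=(5-\sqrt5)/8$ its largest eigenvalue is $(3+\sqrt5)/4$. Therefore
\[
\beta(G)\ge\frac{3+\sqrt5}4-o(1),\qquad
\beta(2G-I)\ge2\beta(G)-1\ge\frac{1+\sqrt5}2-o(1).
\]
Fix $\tau_0$ close to $1$. In view of~\eqref{e:muGk}, it remains to apply
Lemma~\ref{l:real} to $G_k/M$ with $\nu=2$, and to $(2G_k-I)/(2M)$ with
$\nu=1$.
\end{proof}

\subsection{An explicit smoother}

For the standard coarse space, an unbounded ratio can be seen directly. Take
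linear interpolation with $d=2$, $c=0$ and $n\ge4$. Let
$M_\pm=\frac14(I\pm J_1)(I\pm J_2)$ be the masks of the coarse nodes and of
the coarse cell centres, let $N=(I+C_1)(I+C_2)$, and for $m\ge1$ put
\[
X=NM_+N-M_-(I-C_1^2)(I-C_2^2),\qquad
B=\frac18\sum_{j=0}^{m-1}\Big(I-\frac L8\Big)^j+\frac X9 .
\]
Then $S_h=(I-L/8)^m-XL/9$, which is $m$ damped Jacobi steps plus one
correction with a $5\times5$ stencil. Since $X\ge-I$, we have
$\hat B\ge I/72$. The symbol of $L^{1/2}NM_+NL^{1/2}$ is positive
semidefinite with trace $4(1-\cos^2\theta_1\cos^2\theta_2)$, so
$\Lambda^{1/2}\hat B\Lambda^{1/2}\le\frac{13}9I$. Thus $B$ is a smoother.

The bilinear stencil $p_0$ has
$\hat p_0=(1+\cos\theta_1)(1+\cos\theta_2)$, and $p=p_0+p_1$ with
$\hat p_1=-\sin\theta_1\sin\theta_2$. Let $P_0$ and $P_1$ be the corresponding
prolongations, and let $P'=P_0-P_1$. On the infinite grid,
\[
X=P_0P_0^T-P_1P_1^T=\tfrac12\big(PP'^T+P'P^T\big).
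\]
Hence $Q\Lambda^{1/2}\hat X\Lambda^{1/2}Q=0$, and LFA does not see the
correction at all. By~\eqref{e:Q00}, $Q_{00}\le5\lambda/8$, so
\[
\rho_1^F\le\max_{0\le y\le1}5y(1-y)^m+\Big(\frac34\Big)^m
\le\frac2m+\Big(\frac34\Big)^m .
\]

For the Dirichlet problem, let $r$ be the unit vector at the node
$x^0=(n-1,1)$. This node is the midpoint of a coarse edge with both ends on
the boundary, so $v=L^{-1}r\in\ran Q_h^D$. We find
$r^TXr=\frac1{16}-\frac9{16}=-\frac12$, whence $(S_hv,v)_A\ge\frac1{18}$. The
node $x^0$ is joined to the boundary by four edge-disjoint paths, of lengths
$1,1,2,2$. So $\|u\|_A^2\ge3|u(x^0)|^2$ for all $u\in V_h$, which gives
$\|v\|_A^2=v(x^0)\le\frac13$. Therefore
\[
\rho_1^D(h)\ge\tfrac16\quad\text{for all $m\ge1$ and all even $n\ge4$},
\]
although the prediction tends to $0$ as $m\to\infty$.

\subsection{Final remarks}

Our smoothers are designed for the purpose. Those of
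Theorems~\ref{t:converse}, \ref{t:p1} and~\ref{t:poly} depend on $w$ and
$\eps$, and we have not estimated the size of their stencils. We make no claim
that LFA fails for a few Jacobi or red-black steps. Nor is there a conflict
with~\cite{Bra94}, where the boundary processing is chosen for a given cycle.
For $\kappa\ge4$, Theorems~\ref{t:converse} and~\ref{t:upper} place the
optimal constant between $2$ and $\kappa$, and we do not know its value.

In summary, for Galerkin two-grid methods satisfying~\eqref{e:p}, an exactness
theorem that covers all compatible smoothers with one closure of bounded width
requires a mirror symmetric coarse space. For linear elements on the square,
what remains is a bound within a constant factor for the symmetric cycle. No
such bound exists with a single smoothing step.

\end{document}
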